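# A Short Proof of the Rate of Marginal Likelihood Estimation: Inversion and Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models for discrete and heterogeneous data are often fitted through low-dimensional marginals, because their full likelihoods are intractable. Huang et al. (2025) gave an exponential error bound for the maximum marginal likelihood estimator under two conditions on the square roots of the marginal densities. Their proof rests on the bracketing-entropy inequality of Wong & Shen (1995). We prove the same bound, under the same conditions, from three short lemmas. An inversion maps all distant parameters into the unit ball, and the observations are then replaced, one at a time, by random linear functions. The proof uses no nets, chaining, peeling or symmetrization, and quotes no concentration theorem. It also gives explicit constants. As in the original proof, each marginal likelihood is maximized over its parameter space. We further show that the variant with plugged-in variances needs an additional hypothesis, and we supply one that holds for Poisson log-normal mixtures.

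## 1. Introduction

Latent Gaussian models describe networks among variables that are observed only as counts or binary indicators. Their likelihoods are high-dimensional integrals, but each entry of the latent covariance matrix already appears in a marginal of dimension at most two. Huang et al. (2025) built the maximum marginal likelihood estimator (MMLE) on this observation. Their main result, Theorem 4.3, concerns $n$ observations of $p$ variables from a mixture of $G$ populations. It bounds the probability of an entrywise error of size $\epsilon$ by $5Gp^2\exp(-cn\epsilon^2)$.

The difficulty is to control a likelihood ratio uniformly over all parameters at distance at least $\epsilon$ from the truth. A direct union bound over one net leaves a power of $1/\epsilon$ in front of the exponential, which costs a logarithm in the rate. Huang et al. avoid this loss by constructing brackets, estimating an entropy integral and invoking Wong & Shen (1995). The latter result is proved by truncating log-likelihood ratios, chaining over brackets and splitting the model into shells (peeling). Related theories are due to Birgé & Massart (1993) and van de Geer (2000). *These methods reach the required generality, but they depend on maximal inequalities for empirical processes.*

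Other arguments exploit the finite dimension of the parameter. Ibragimov & Has'minskii (1981) use moments of likelihood-ratio increments of order greater than the dimension. Golubev & Spokoiny (2009) use exponential moments of normalized increments, together with local entropy. Recently, Barnes & Dytso (2026) obtained sub-Gaussian tails by Taylor expansion, for a scalar parameter whose score has a sub-Gaussian envelope. *The conditions of Huang et al. do not supply these hypotheses: the parameter is a vector, and the Lipschitz constant has only a second moment.*

This paper makes the following contributions.

1) To remove peeling, we raise the likelihood ratio to a power proportional to the inverse squared distance from the truth. In the inverted parameter, the result is dominated by a product of Lipschitz functions on a subset of the unit ball.

2) To remove entropy and chaining, we bound the expected maximum of such a product by one induction over the observations. The only supremum left at the end is that of a linear function on the ball.

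3) To cover the plug-in form of the estimator, we show by example that a further condition is needed, and prove the bound under one. We also give a short verification of all the conditions for Poisson log-normal mixtures.

The first two items make up the whole proof of the main theorem, which is given in Appendix A.1.

The closest technique is the vector-contraction inequality of Maurer (2016), which extends an argument of Meir & Zhang (2003). Lemma A.1 is a variant of its induction step that needs no random signs. Averaging over a random future to define a potential is familiar from online learning (Rakhlin et al., 2012), and bounding its increments by the size of one summand follows the martingale method of Yurinskii (1974). Parameter-dependent powers of the likelihood ratio appear in Golubev & Spokoiny (2009), and normalization by distance is standard for ratio-type empirical processes (Giné & Koltchinskii, 2006). What we have not found in earlier work is the use of inversion, which lets a single replacement argument treat all distances at once.

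## 2. Marginally Recoverable Mixtures

We first fix notation. We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf A\|_\infty$ for the largest absolute entry of a matrix, and $x_+=\max(x,0)$. The subscript $[j,k]$ selects coordinates $j$ and $k$ of a vector, or the corresponding principal submatrix. The Hellinger distance between densities with respect to a measure $\nu$ is $d(h,h')=\|\sqrt h-\sqrt{h'}\|_{L_2(\nu)}$.

**Definition 2.1** (Marginal recoverability; Huang et al., 2025)**.** A family $H_p(\boldsymbol\mu,\boldsymbol\Sigma)$, $p\ge1$, closed under taking marginals, is *marginally recoverable* if its $j$-th marginal is $H_1(\mu_j,\sigma_{jj})$ and its $(j,k)$-th marginal is $H_2(\boldsymbol\mu_{[j,k]},\boldsymbol\Sigma_{[j,k]})$.

We observe independent vectors $\mathbf Y_1,\dots,\mathbf Y_n$ from a mixture $\sum_{g=1}^G\pi_gH_p(\boldsymbol\mu_g,\boldsymbol\Sigma_g)$ of such distributions. As in the theory of Huang et al., the proportions $\pi_g>0$ and the means $\boldsymbol\mu_g$ are known.

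**Example 2.2** (Mixture Poisson log-normal model, MPLN)**.** *Draw $\mathbf X$ from $\sum_g\pi_gN_p(\boldsymbol\mu_g,\boldsymbol\Sigma_g)$. Given $\mathbf X$, the coordinates $Y_j$ are independent Poisson variables with means $e^{X_j}$.*

## 3. Marginal Likelihood Estimation

For $q=1,2$, let $h_q(y;\omega)$ denote the density of a given $q$-dimensional marginal of the mixture. The parameter $\omega\in\mathcal O_q$ lists the unknown covariance entries of that marginal in all $G$ components, and its true value $\omega^*$ belongs to $\mathcal O_q$. The sets $\mathcal O_1,\mathcal O_2$ are arbitrary subsets of Euclidean spaces of dimension at most $D$. One may always take $D=3G$.

### 3.1. The Maximum Marginal Likelihood Estimator

For each of the $p(p+1)/2$ marginals, let $\hat\omega$ maximize its likelihood over $\mathcal O_q$. Throughout, maximizers are assumed to exist and to be chosen measurably. The MMLE $\widehat{\boldsymbol\Sigma}_g$ takes its diagonal from the univariate fits and its other entries from the bivariate fits. This is the estimator analyzed in Appendix A.1 of Huang et al., where a maximum likelihood bound is applied to each marginal.

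### 3.2. Plug-in Variances

Equation (5) of Huang et al. describes a computational variant, in which each bivariate fit holds the variances at their univariate estimates. We call it the *plug-in MMLE*. If no point of $\mathcal O_2$ has those variances, it returns the covariances of an arbitrary point of $\mathcal O_2$. Its bivariate likelihood can be smaller than that of the truth, so the original proof does not apply to it. We treat it separately in Theorem 4.5.

## 4. Theoretical Properties

We begin with the two conditions of Huang et al. The constants are common to all marginals. Enlarging $b$ if necessary, we assume $b\ge a$.

**Condition 4.1** (Lower boundedness)**.** *There is $a>0$ such that, for $q=1,2$ and all $\omega,\omega'\in\mathcal O_q$,*
$$d\big(h_q(\cdot;\omega),h_q(\cdot;\omega')\big)\ge a\|\omega-\omega'\|.$$

**Condition 4.2** (Upper boundedness)**.** *For each marginal there is a function $m$ with $\int m^2d\nu\le b^2<\infty$ such that, for all $\omega,\omega'\in\mathcal O_q$,*
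$$\big|h_q(y;\omega)^{1/2}-h_q(y;\omega')^{1/2}\big|\le m(y)\|\omega-\omega'\|.$$

**Theorem 4.3** (Rate of convergence of the MMLE)**.** *Under Conditions 4.1 and 4.2, for all $n\ge1$ and $\epsilon>0$,*
$$\Pr\Big(\max_{1\le g\le G}\|\widehat{\boldsymbol\Sigma}_g-\boldsymbol\Sigma_g\|_\infty\ge\epsilon\Big)\le3p^2\exp(-cn\epsilon^2),\tag{1}$$
*where $c=a^4/(2304\,b^2D)$.*

This implies Theorem 4.3 of Huang et al., whose prefactor is $5Gp^2$. The densities need not be differentiable or share a support, and the true parameter may lie on the boundary.

For the plug-in MMLE, Conditions 4.1 and 4.2 alone do not give a bound of this form (Example A.4). To state a sufficient condition, write a bivariate parameter as $\omega=(\alpha,\beta)$, where $\alpha=(\alpha_j,\alpha_k)$ holds the variances and $\beta$ the covariances.

**Condition 4.4** (Local stability)**.** *There is $r>0$ such that the following holds for each bivariate marginal, with $\mathcal A=\{\alpha\in\mathcal O_1^2:\|\alpha-\alpha^*\|\le r\}$. For every $\alpha\in\mathcal A$, the point $(\alpha,\beta^*)$ lies in $\mathcal O_2$. For an observation $Y$ from that marginal, the function*
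$$Q(\alpha)=\{h_2(Y;\omega^*)/h_2(Y;\alpha,\beta^*)\}^{1/2}$$
*is almost surely finite and Lipschitz on $\mathcal A$. Its Lipschitz constant has second moment at most $b^2$, after enlarging $b$ if necessary.*

**Theorem 4.5** (Rate of convergence of the plug-in MMLE)**.** *Under Conditions 4.1, 4.2 and 4.4, the plug-in MMLE satisfies (1) with a constant $c>0$ depending only on $a,b,r,D$.*

In the binary model of Huang et al., the variances are known and the two estimators coincide. For the MPLN model, all three conditions can be checked directly.

**Proposition 4.6** (The MPLN model)**.** *For $q=1,2$, let $\mathcal O_q$ be a compact set of $G$-tuples of positive definite matrices, and let the tuples of marginal means lie in a compact set $\mathcal M_q$. Suppose that*
$$(\mu_g,S_g)\ne(\mu_{g'},S'_{g'})\quad\text{whenever }g\ne g',\ \mu\in\mathcal M_q,\ S,S'\in\mathcal O_q.\tag{2}$$
*Then Conditions 4.1 and 4.2 hold. If the true bivariate parameters are at distance at least $r_0>0$ from the complement of $\mathcal O_2$, so does Condition 4.4. The constants depend only on these compact sets, the proportions and $r_0$.*

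Hypothesis (2) prevents components from merging or exchanging labels within a marginal. It is stronger than the distinctness of the $p$-dimensional components assumed by Huang et al., a property that marginals need not inherit.

## 5. Discussion

The proof of Theorem 4.3 uses three properties of the square root of a likelihood ratio. It equals one at the truth, its mean decreases quadratically away from the truth, and its Lipschitz constant is square integrable. Lemma A.3 applies to any nonnegative random function with these properties, which is why it also handles the plug-in estimator.

The argument is specific to Euclidean parameters. The dimension enters once, through the second moment of a Gaussian vector. For nonparametric models, the entropy theory of Wong & Shen remains more general. We have not optimized the numerical constants, and we do not claim that Condition 4.4 is the weakest possible.

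# A. Theoretical Results and Proofs

## A.1. Proofs for Theorem 4.3

We prove three lemmas and then the theorem. The first replaces one Lipschitz summand by a linear one. The second iterates this to bound a product on the unit ball. The third moves the likelihood ratio into that ball.

### A.1.1. Lemmas

**Lemma A.1** (Replacement)**.** *Let $v$ be a random $K$-Lipschitz function on a nonempty finite set $T\subset\mathbb R^D$, with $K$ and each $v(t)$ integrable. Suppose that $\mathrm Ev(t)\le-\gamma$ for all $t$. Put $\zeta=\sqrt{2\pi}\,K\xi$, where $\xi\sim N_D(0,\mathbf I)$ is independent of $(v,K)$. Then, for every fixed $W:T\to\mathbb R$,*
$$\mathrm E\max_t\{W(t)+v(t)\}\le\mathrm E\max_t\{W(t)+\langle\zeta,t\rangle\}-\gamma.$$

*Proof.* Let $s$ maximize $W$. For any $t\in T$, trying the two points $t'=s$ and $t'=t$ gives
$$\max_{t'}\{W(t')+\langle\zeta,t'-s\rangle\}\ge W(t)+\langle\zeta,t-s\rangle_+.$$
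Average over $\xi$ alone. Since $\mathrm E_\xi\langle\zeta,s\rangle=0$ and $\mathrm E_\xi\langle\zeta,t-s\rangle_+=K\|t-s\|$,
$$\mathrm E_\xi\max_{t'}\{W(t')+\langle\zeta,t'\rangle\}\ge W(t)+K\|t-s\|\ge W(t)+v(t)-v(s).$$
Maximize over $t$ and take expectations. The point $s$ is not random, so $\mathrm Ev(s)\le-\gamma$. $\square$

**Lemma A.2** (Products on the unit ball)**.** *Let $T$ be a nonempty subset of the closed unit ball of $\mathbb R^D$. Let $(u_i,L_i)$, $1\le i\le n$, be i.i.d., where $u_i:T\to[-1/4,\infty)$ is $3L_i$-Lipschitz and $|u_i|\le L_i$. If $\mathrm EL_i^2\le\tau^2$ with $\tau\ge0$, and $\mathrm Eu_i(t)\le-\gamma$ for all $t$, then*
$$\mathrm E\sup_{t\in T}\prod_{i=1}^n(1+u_i(t))\le\exp\big\{n(\tau^2-\gamma)+11\tau\sqrt{Dn}\big\}.$$

*Proof.* By continuity and monotone convergence along a countable dense subset, we may assume that $T$ is finite. The function $v_i=\log(1+u_i)$ is $4L_i$-Lipschitz, and $\mathrm Ev_i(t)\le-\gamma$. Let $\zeta_1,\dots,\zeta_n$ be independent copies of the vector in Lemma A.1 for $K=4L_1$, independent of everything else. For $W:T\to\mathbb R$, define
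$$\Phi_i(W)=\mathrm E_\zeta\max_t\{W(t)+\langle\zeta_{i+1}+\dots+\zeta_n,t\rangle\}.$$

Fix $W$. The increment $\Delta=\Phi_i(W+v_i)-\Phi_i(W)$ lies between $\min_tv_i(t)$ and $\max_tv_i(t)$. The function $e^x-1-x$ is convex, and $u-\log(1+u)\le u^2$ for $u\ge-1/4$. Hence
$$e^\Delta-1-\Delta\le\max_t\{u_i(t)-\log(1+u_i(t))\}\le L_i^2,$$
so $\log\mathrm Ee^\Delta\le\mathrm Ee^\Delta-1\le\mathrm E\Delta+\tau^2$. It follows that
$$\log\mathrm Ee^{\Phi_i(W+v_i)}\le\mathrm E\Phi_i(W+v_i)+\tau^2\le\Phi_{i-1}(W)+\tau^2-\gamma,\tag{3}$$
where the last step is Lemma A.1, applied conditionally on $\zeta_{i+1},\dots,\zeta_n$.

Apply (3) for $i=n,\dots,1$, conditionally on $W=v_1+\dots+v_{i-1}$. This gives
$$\mathrm E\max_t\prod_i(1+u_i(t))=\mathrm Ee^{\Phi_n(v_1+\dots+v_n)}\le e^{n(\tau^2-\gamma)+\Phi_0(0)}.$$
Finally, the $\zeta_i$ are independent and centered, so
$$\Phi_0(0)\le\mathrm E\|\zeta_1+\dots+\zeta_n\|\le(32\pi\tau^2Dn)^{1/2}\le11\tau\sqrt{Dn}.\qquad\square$$

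**Lemma A.3** (Inversion)**.** *Let $\omega^*\in\mathcal O\subset\mathbb R^D$ and $0<a\le b$. Let $(R_i,M_i)$, $1\le i\le n$, be i.i.d., where $R_i:\mathcal O\to[0,\infty)$ is $M_i$-Lipschitz and*
$$R_i(\omega^*)=1,\qquad\mathrm EM_i^2\le b^2,\qquad\mathrm ER_i(\omega)\le1-\tfrac12a^2\|\omega-\omega^*\|^2.$$
*Then, for every $\epsilon>0$,*
$$\Pr\Big(\sup_{\|\omega-\omega^*\|\ge\epsilon}\ \prod_{i=1}^nR_i(\omega)\ge1\Big)\le3\exp\Big(-\frac{a^4n\epsilon^2}{2304\,b^2D}\Big).\tag{4}$$

*Proof.* Translate so that $\omega^*=0$. We may assume that some $\omega\in\mathcal O$ has $\|\omega\|\ge\epsilon$. Put $\lambda=a^2/(4b^2)\le1/4$, and for each such $\omega$ define
$$t=\frac{\epsilon\,\omega}{\|\omega\|^2},\qquad u_i(t)=\frac{\lambda\epsilon^2}{\|\omega\|^2}\big(R_i(\omega)-1\big).$$
The map $\omega\mapsto t$ is injective, and its image $T$ lies in the closed unit ball. With $L_i=\lambda\epsilon M_i$ and $\tau=\lambda\epsilon b$, the hypotheses give
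$$u_i\ge-\tfrac14,\qquad|u_i|\le L_i,\qquad\mathrm EL_i^2\le\tau^2,\qquad\mathrm Eu_i(t)\le-\tfrac12\lambda\epsilon^2a^2=-2\tau^2.$$

To check the Lipschitz bound, take $\omega,\omega'$ with norms $\rho,\rho'\ge\epsilon$. Write $f=R_i(\omega)-1$ and $f'=R_i(\omega')-1$. Then
$$\Big|\frac f{\rho^2}-\frac{f'}{\rho'^2}\Big|=\frac1{\rho\rho'}\Big|f-f'+(\rho'-\rho)\Big(\frac f\rho+\frac{f'}{\rho'}\Big)\Big|\le\frac{3M_i\|\omega-\omega'\|}{\rho\rho'}.$$
Expanding squares shows that $\|t-t'\|=\epsilon\|\omega-\omega'\|/(\rho\rho')$. Hence $u_i$ is $3L_i$-Lipschitz on $T$.

The exponent $\eta=\lambda\epsilon^2/\|\omega\|^2$ lies in $(0,1)$, so Bernoulli's inequality gives
$$\prod_i(1+u_i(t))\ge\Big(\prod_iR_i(\omega)\Big)^{\eta}\ge\min\Big\{1,\prod_iR_i(\omega)\Big\}.$$
By Markov's inequality and Lemma A.2 with $\gamma=2\tau^2$, the probability in (4) is at most
$$\exp\big(-x^2+11x\sqrt D\big),\qquad x=\tau\sqrt n=\frac{a^2\epsilon\sqrt n}{4b}.$$
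If $x\ge12\sqrt D$, this is at most $e^{-x^2/12}$. Otherwise we bound the probability by one. In both cases it is at most $\exp\{1-x^2/(144D)\}$, which proves (4). $\square$

### A.1.2. Proof of Theorem 4.3

*Proof.* Fix a marginal, with density $h$ and observations $Y_1,\dots,Y_n$. Almost surely $h(Y_i;\omega^*)>0$, so we may set
$$R_i(\omega)=\{h(Y_i;\omega)/h(Y_i;\omega^*)\}^{1/2},\qquad M_i=m(Y_i)/h(Y_i;\omega^*)^{1/2}.\tag{5}$$
By Condition 4.2, $R_i$ is $M_i$-Lipschitz and $\mathrm EM_i^2\le b^2$. By Condition 4.1,
$$\mathrm ER_i(\omega)=1-\tfrac12d^2\big(h(\cdot;\omega),h(\cdot;\omega^*)\big)\le1-\tfrac12a^2\|\omega-\omega^*\|^2.$$
Since $\prod_iR_i(\hat\omega)\ge1$, Lemma A.3 gives $\Pr(\|\hat\omega-\omega^*\|\ge\epsilon)\le3e^{-cn\epsilon^2}$. Every estimated entry of every $\widehat{\boldsymbol\Sigma}_g$ is a coordinate of one of at most $p^2$ vectors $\hat\omega$. A union bound proves (1). $\square$

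## A.2. Results and Proofs for the Plug-in MMLE

We first show that some hypothesis beyond Conditions 4.1 and 4.2 is needed.

**Example A.4.** Let $G=1$, $p=2$ and $\mathbf Y\sim N_2(0,\boldsymbol\Sigma)$, with true covariance $2\mathbf I$. Take $\mathcal O_1=[1,3]$ and
$$\mathcal O_2=\big\{\sigma_{11},\sigma_{22}\in[1,3],\ \tfrac12|\sigma_{11}-2|^{1/2}\le\sigma_{12}\le\tfrac12\big\}.$$
Condition 4.1 holds because, by Cauchy–Schwarz, second moments differ by at most a constant times the Hellinger distance. Condition 4.2 follows by differentiating the square root of the Gaussian density on the convex hulls of these sets. The central limit theorem gives $\sqrt n(\hat\sigma_{11}-2)\Rightarrow N(0,8)$. The plug-in estimate therefore satisfies
$$\Pr(\hat\sigma_{12}\ge n^{-1/3})\ge\Pr(|\hat\sigma_{11}-2|\ge4n^{-2/3})\to1.$$
A bound $Ce^{-cn\epsilon^2}$ would force the left side to tend to zero.

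*Proof of Theorem 4.5.* Fix $j<k$. For one observation, let $R^j,R^k,R^{jk}$ be the functions (5) for the two univariate marginals and the bivariate marginal. For $\alpha\in\mathcal A$, put $U=R^{jk}(\alpha,\beta^*)=1/Q(\alpha)$. Then
$$Q-1=(1-U)+(Q-1)(1-U).$$
The first term has mean equal to half a squared Hellinger distance, hence at most $\frac12b^2\|\alpha-\alpha^*\|^2$. Applying Cauchy–Schwarz to the second gives
$$\mathrm EQ(\alpha)\le1+\tfrac32b^2\|\alpha-\alpha^*\|^2.\tag{6}$$

Let $\kappa=a^2/(3b^2)$. On the set $\{(\alpha,\beta)\in\mathcal O_2:\alpha\in\mathcal A\}$, define
$$\bar R(\alpha,\beta)=\frac{R^j(\alpha_j)+R^k(\alpha_k)+\kappa R^{jk}(\alpha,\beta)+\kappa Q(\alpha)}{2+2\kappa}.$$
This function equals one at $\omega^*$, and its Lipschitz constant has second moment at most $b^2$. The decrease in $\mathrm E(R^j+R^k)$ offsets $\kappa$ times the increase in (6). Since $2+2\kappa\le3$,
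$$\mathrm E\bar R(\omega)\le1-\tfrac12\Big(\frac{a^2}{3b}\Big)^2\|\omega-\omega^*\|^2.$$
Suppose that $\hat\alpha\in\mathcal A$. At the plug-in estimate, the products over the sample of $R^j$, of $R^k$ and of $R^{jk}Q$ are each at least one. By the weighted arithmetic–geometric mean inequality, so is the product of $\bar R$. Lemma A.3 yields
$$\Pr(\hat\alpha\in\mathcal A,\ \|\hat\omega-\omega^*\|\ge\epsilon)\le3e^{-c'n\epsilon^2},\qquad c'=c'(a,b,D)>0.\tag{7}$$

By Condition 4.1, the parameter spaces have diameter at most $\sqrt2/a$, so we may assume $\epsilon\le\sqrt2/a$. If every univariate error is below $\epsilon\min(1,ar/3)$, then $\hat\alpha\in\mathcal A$ for every pair. Apply Lemma A.3 at this threshold to the $p$ univariate fits, and (7) to the $p(p-1)/2$ pairs. A union bound finishes the proof. $\square$

## A.3. Proofs for the MPLN Model

The use of factorial moments along a ray is taken from Huang et al. (2025, Appendix A.3). We combine it with a compactness argument that is standard for mixtures (Chen, 1995), so that no Fisher information has to be computed.

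*Proof of Proposition 4.6.* Write $h_q(y;\omega)=\int P(y\mid x)\varphi_\omega(x)\,dx$, where $P$ is the Poisson kernel and $\varphi_\omega$ is the latent Gaussian mixture density. There is $C\ge1$ such that, uniformly over $\mathcal M_q$ and the convex hull of $\mathcal O_q$,
$$\varphi_\omega(x)\le Ce^{-\|x\|^2/C},\qquad\|\nabla_\omega\log\varphi_\omega(x)\|\le J(x):=C(1+\|x\|^2).$$

First, we verify Condition 4.2. These bounds show that $\sqrt{\varphi_\omega(x)}$ is Lipschitz in $\omega$, with a constant $m_0(x)$ in $L_2(dx)$. Now $\sqrt{h_q(y;\omega)}$ is the norm of $\sqrt{\varphi_\omega}$ in $L_2(P(y\mid x)\,dx)$. The triangle inequality gives the condition with $m(y)^2=\int P(y\mid x)m_0(x)^2dx$, and $\sum_ym(y)^2=\int m_0^2\,dx$.

Next, we verify Condition 4.4. On the ball $\|\omega-\omega^*\|\le r<r_0$, the ratio $\varphi_\omega/\varphi_{\omega^*}$ is at least $e^{-rJ}$ and is $Je^{rJ}$-Lipschitz. Its conditional expectation given $Y$, under the true parameter, is $h_2(Y;\omega)/h_2(Y;\omega^*)$. Put $A=\mathrm E[J(X)e^{rJ(X)}\mid Y]$. The latter ratio is then $A$-Lipschitz and, by Jensen's inequality, at least $1/A$. Thus $Q$ is $A^{5/2}$-Lipschitz. For small $r$, the quantity $\mathrm EA^5\le\mathrm E[J(X)^5e^{5rJ(X)}]$ is uniformly bounded.

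Finally, we verify Condition 4.1. For $\omega=(S_g)_g$, the factorial moment of order $z\in\mathbb N^q$ is
$$F_\omega(z)=\mathrm E_\omega e^{z^\top X}=\sum_g\pi_ge^{\Lambda_g(z)},\qquad\Lambda_g(z)=z^\top\mu_g+\tfrac12z^\top S_gz.$$
Each moment of $Y$ is bounded uniformly in the parameters, so Cauchy–Schwarz gives
$$|F_\omega(z)-F_{\omega'}(z)|\le C_z\,d\big(h_q(\cdot;\omega),h_q(\cdot;\omega')\big).$$

Suppose that no uniform $a>0$ exists. Then, along some sequence of means and pairs $\omega\ne\omega'$, the ratio $\{F_\omega(z)-F_{\omega'}(z)\}/\|\omega-\omega'\|$ tends to zero for every $z$. Pass to a subsequence on which the means converge, $\omega\to(S_g)$, $\omega'\to(S'_g)$ and $(\omega-\omega')/\|\omega-\omega'\|\to(V_g)\ne0$. According as the two limits differ or agree, we obtain on $\mathbb N^q$ either
$$\sum_{g:\,S_g\ne S'_g}\pi_g\big(e^{\Lambda_g(z)}-e^{\Lambda'_g(z)}\big)=0\qquad\text{or}\qquad\sum_{g:\,V_g\ne0}\pi_g(z^\top V_gz)\,e^{\Lambda_g(z)}=0.$$
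In both cases the sum is nonempty and the coefficients are nonzero polynomials. By (2), the exponents are distinct polynomials, and they have no constant term.

A nonzero polynomial cannot vanish on all of $\mathbb N^q$. Hence there is $z\in\mathbb N^q$ at which no coefficient and no difference of two exponents vanishes. Along the ray $Nz$, every coefficient is a nonzero polynomial in $N$, and every difference of two exponents is a nonconstant one. As $N\to\infty$, one term therefore dominates all the others, and the sum cannot vanish. This contradiction completes the proof. $\square$
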